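# Linear Graph Neural Networks Escape Oversmoothing at an Exact Price in Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights fixed in advance cannot stop a linear Graph Neural Network (GNN) from oversmoothing. Yet Zhuo et al. (2024) showed that weights computed from the input can prevent it at every depth. We determine how much the weights must know about the input. Consider linear graph convolution on a connected graph with self-loops, with eigenvalues $1=\lambda_1>|\lambda_2|\ge\cdots$. If $\lambda_r\neq0$, then keeping $r$ feature dimensions for almost every input takes exactly
$$H_r=\sum_{i<j\le r}\log_2|\lambda_i/\lambda_j|$$
bits per layer in the deep limit, at every width $d\ge r$. More generally, we find the price of every profile of singular value exponents and the optimal speed of collapse under any smaller budget. For rotation-invariant features of full rank after propagation, we also prove an inequality with no error term: one bit of mutual information between input and weights lowers the expected sum of log singular value ratios by at most one. The optimal rates are attained by **RoundRep**, which replaces whitening with power-of-two scalings and integer shears.

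**Keywords:** Graph neural networks, Oversmoothing, Dimensional collapse, Information lower bounds.

## 1. Introduction

Repeated message passing drives node representations together, a phenomenon known as oversmoothing (Li et al., 2018; Oono and Suzuki, 2020). Whether weights can prevent this has received two opposite answers, even for linear GNNs. Roth and Liebig (2023) proved that normalized representations collapse in probability whatever the weights. Zhuo et al. (2024) proved that proper weights exist which avoid collapse at all depths. Their method, WeightRep, maintains such weights by whitening each layer.

The answers differ in whether the weights may depend on the input. In the first they know nothing about it. In the second they see a real-valued covariance matrix at every layer. It is natural to try to improve the positive result by making the weights depend on the input as little as possible.

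In this paper, we find the exact limit of that improvement. Like the guarantees of Zhuo et al., all our results concern linear GNNs. Our contributions are as follows:

- For rotation-invariant inputs, we prove that the expected reduction in a logarithmic measure of dimensional collapse is at most the mutual information between input and weights. This holds at every finite depth under a full-rank condition, and the constant is optimal.
- For almost every input, we show that changing the growth exponent of the $i$-th singular value by $\delta_i$ costs at least $\sum_{i<j}(\delta_j-\delta_i)_+$ bits per layer. The weights may be unbounded or singular, and may be chosen with full knowledge of the input.
- We construct weights that attain this cost. This gives the optimal decay of the Dirichlet energy and the largest sustainable effective rank for every bit rate.

## 2. Related Work

**Theoretical Analysis of Oversmoothing.** Oono and Suzuki (2020) proved collapse under a bound on the weight norms. For normalized linear GNNs, Roth and Liebig (2023) removed that bound. They observed that escape requires the dominant signal to align with the null space of the weights. Almost-sure versions are known for shared weights (Roth, 2026) and for i.i.d. weights (Zhang et al., 2026). In our terms, these results concern rate zero.

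**Escaping Oversmoothing.** Zhuo et al. (2024) use input-dependent weights against both oversmoothing and the dimensional collapse identified by Guo et al. (2023). Scholkemper et al. (2025) show that BatchNorm with suitable weights recovers the top eigenvectors of a centered operator. Neither work bounds the information used. Nonlinear networks have other ways to escape, such as the chaotic phase found at infinite width by Epping et al. (2024).

**Control with Limited Information.** The idea of a minimal bit rate comes from data-rate theorems (Nair and Evans, 2004; Tatikonda and Mitter, 2004). Closest to our formula is the work of Da Silva and Kawan (2014, 2018) on the rate needed to remain in a hyperbolic set, including sets in flag manifolds, where sums of exponent differences also arise. Our goal is instead a condition on singular values, and we assume neither hyperbolicity nor a compact set of controls.

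The form of Theorem 3 follows information bounds for feedback in physics (Touchette and Lloyd, 2000; Sagawa and Ueda, 2010). Its use of the flag Jacobian goes back to Furstenberg (1963). Our construction combines orthogonal iteration with lattice size reduction (Lenstra et al., 1982).

## 3. Preliminaries

### 3.1. Notations and Assumption

Let $A$ and $D$ be the adjacency and degree matrices of an undirected graph on $N$ nodes, and let $P=D^{-1/2}AD^{-1/2}$. The input is $X\in\mathbb R^{N\times d}$. Logarithms are to base 2, $x_+=\max(x,0)$, and $n=\binom d2$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$. "Almost every" refers to Lebesgue measure.

**Assumption 1** *The graph is connected, all nodes have self-loops, and $r_{\max}:=\min(d,\operatorname{rank}P)\ge2$.*

This assumption is in force throughout. It gives $P$ orthonormal eigenvectors $u_i$ with eigenvalues $1=\lambda_1>|\lambda_2|\ge\cdots\ge|\lambda_N|$, where $u_1$ has positive entries. For $r\le r_{\max}$, put
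$$g_k=\log\left|\frac{\lambda_k}{\lambda_{k+1}}\right|\quad(k<r),\qquad H_r=\sum_{i<j\le r}\log\left|\frac{\lambda_i}{\lambda_j}\right|=\sum_{k<r}k(r-k)g_k .$$

### 3.2. Graph Neural Networks

We study the linear GNN
$$X^{(0)}=X,\qquad X^{(k)}=PX^{(k-1)}W^{(k)},\qquad W^{(k)}\in\mathbb R^{d\times d}.$$
Thus $X^{(L)}=P^LXM_L$, where $M_L=W^{(1)}\cdots W^{(L)}$.

We measure dependence on the input in two ways. For random inputs we use the mutual information $\mathrm{MI}(X;M_L)$. For individual inputs we count the available choices.

**Definition 1** *A codebook is a sequence of finite nonempty sets $\mathcal W_L$ of $L$-tuples of weight matrices. It may depend on the graph but not on $X$. Its rate is $\limsup_L\frac1L\log|\mathcal W_L|$. A weight sequence is drawn from the codebook if $(W^{(1)},\dots,W^{(L)})\in\mathcal W_L$ for all sufficiently large $L$.*

The choice within the codebook may depend on $X$ in any way. For example, the weights with entries in a fixed $b$-bit format form a codebook of rate $bd^2$.

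### 3.3. Metrics for Oversmoothing

We use the three metrics of Zhuo et al. (2024).

- The Dirichlet energy is $E(B)=\operatorname{Tr}(B^\top(I-P)B)$. Oversmoothing means $E(X^{(L)}/\|X^{(L)}\|_F)\to0$.
- $\mathrm{MAD}(B)$ is the mean cosine distance between rows, where a zero row has cosine 0 with every row.
- $\mathrm{Erank}(B)=2^{-\sum_ip_i\log p_i}$, where $p_i=\sigma_i/\sum_j\sigma_j$.

Our bounds involve two further quantities.

**Definition 2** *The collapse of $B\in\mathbb R^{N\times d}$ and the inversion sum of $\delta\in\mathbb R^r$ are*
$$\Phi(B)=\sum_{i<j\le d}\log\frac{\sigma_i(B)}{\sigma_j(B)},\qquad \mathrm{Inv}(\delta)=\sum_{i<j\le r}(\delta_j-\delta_i)_+ .$$
*We set $\Phi(B)=\infty$ if $\operatorname{rank}B<d$.*

The collapse is zero exactly when $B$ is a nonzero multiple of a matrix with orthonormal columns.

## 4. Revisiting Oversmoothing from an Information Perspective

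We first bound the total collapse that weights can undo, then the cost of an arbitrary change of spectrum, and finally what a codebook can achieve. All proofs are in Appendix A.

### 4.1. Oversmoothing with Limited Mutual Information

Call a random input *isotropic* if $XK$ has the same law as $X$ for every orthogonal $d\times d$ matrix $K$. The features of different nodes may be dependent.

**Theorem 3** *Let $X$ be isotropic with $\mathbb E\,\Phi(P^LX)<\infty$. For any weights jointly distributed with $X$,*
$$\mathbb E\,\Phi(X^{(L)})\ \ge\ \mathbb E\,\Phi(P^LX)-\mathrm{MI}(X;M_L). \tag{1}$$

The first term on the right is the collapse of the network without weights. So weights trained on independent data do no better on average than no weights at all. Bounded expected collapse requires information linear in the depth.

**Corollary 4** *Let $X$ have i.i.d. standard Gaussian entries and let $d\le\operatorname{rank}P$. There is a constant $c$, depending only on $N$ and $d$, such that*
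$$\mathrm{MI}(X;M_L)\ge LH_d-\mathbb E\,\Phi(X^{(L)})-c .$$

Inequality (1) cannot be improved at any budget.

**Proposition 5** *Let $X$ be standard Gaussian and $|\lambda_1|>\cdots>|\lambda_d|>0$. For each $b\ge0$ there is a random matrix $M$ with $\mathrm{MI}(X;M)\le b$ and*
$$\lim_{L\to\infty}\big(\mathbb E\,\Phi(P^LX)-\mathbb E\,\Phi(P^LXM)\big)=b .$$

### 4.2. The Cost of Reshaping the Spectrum

Theorem 3 would allow the weights to close one spectral gap for free by widening another. The next result rules this out. Define
$$\mathrm{Cost}_r(B,M)=\mathrm{Inv}\left(\Big(\log\frac{\sigma_i(BM)}{\sigma_i(B)}\Big)_{i\le r}\right)$$
if $\sigma_r(BM)>0$, and set it to 0 otherwise.

**Theorem 6** *Let $X$ be isotropic, $r\le d$ and $0<t<1$. For every fixed $M\in\mathbb R^{d\times d}$,*
$$\mathbb E\,2^{\,t\,\mathrm{Cost}_r(P^LX,M)}\le(1-t)^{-n}. \tag{2}$$
*If $M$ is random and $c=\mathbb E\,\mathrm{Cost}_r(P^LX,M)$ is finite, then $\mathrm{MI}(X;M)\ge c-n\log(2+2c/n)$.*

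**Remark.** The proofs of Theorems 3 and 6 use no property of $P^L$. They also apply to any fixed sequence of layer-dependent aggregation operators.

### 4.3. Oversmoothing with Weights from a Codebook

For codebooks, no input distribution appears in the statement.

**Theorem 7** *Fix a codebook of finite rate and $r\le r_{\max}$. For almost every $X$, every weight sequence drawn from the codebook satisfies*
$$\mathrm{Inv}\left(\Big(\log\frac{\sigma_i(X^{(L)})}{|\lambda_i|^L}\Big)_{i\le r}\right)\le\log|\mathcal W_L|+O(\log L) \tag{3}$$
*at all large depths $L$ with $\sigma_r(X^{(L)})>0$.*

## 5. Building Non-oversmoothing GNNs at the Optimal Rate

### 5.1. Why Whitening Must Be Rounded

Full WeightRep multiplies each layer by the inverse square root of its covariance. These matrices range over a continuum, so they form no codebook. Storing their entries in $b$ bits gives the rate bound $bd^2$, which ignores the spectrum of the graph. We round so that the *products* of the weights stay in a discrete group, which lets us count them sharply.

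### 5.2. Proposed Rounded Reparameterization

Fix $2\le r\le r_{\max}$ and target exponents $\nu_1\ge\cdots\ge\nu_r$. Put
$$\delta_i=\nu_i-\log|\lambda_i|,\qquad S=\operatorname{diag}(2^{\nu_i}),\qquad \mathcal I=\{(i,j):i<j,\ \delta_i\le\delta_j\}.$$
We use only the first $r$ columns of $X$, padding the weights with zeros if $d>r$. For $B$ of full column rank, let $\operatorname{chol}(B)$ be the upper triangular Cholesky factor of $B^\top B$.

**Construction of the weight $W^{(k)}$.** At layer $k$, RoundRep computes $T=S^{-k}\operatorname{chol}(PX^{(k-1)})$ and takes two steps.

1. **Scale.** Choose the diagonal matrix $Q_k$ of integer powers of two for which $(TQ_k)_{ii}\in[1,2)$.
2. **Shear.** Choose the unit upper triangular integer matrix $Z_k$, with off-diagonal support in $\mathcal I$, for which $T_k=TQ_kZ_k$ satisfies
$$-\tfrac12\le (T_k)_{ij}/(T_k)_{ii}<\tfrac12\qquad\text{for all }(i,j)\in\mathcal I .$$

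The weight is $W^{(k)}=Q_kZ_k$. The shear exists and is unique, because in column $j$ the conditions determine $(Z_k)_{ij}$ successively for $i=j-1,\dots,1$.

The analogue of whitening is $\nu=0$. Then $S=I$ and $\mathcal I$ contains all pairs $i<j$, so the rule needs no knowledge of the spectrum of $P$.

### 5.3. Theoretical Guarantees

Call $X$ *generic* if the matrix with rows $u_1^\top X,u_2^\top X,\dots$ has nonzero leading principal minors of orders $1,\dots,r$. Generic inputs form an open set of full measure.

**Theorem 8** *For every generic $X$, RoundRep gives $\sigma_i(X^{(k)})=\Theta(2^{k\nu_i})$ for $i\le r$. All the resulting weight sequences are drawn from one codebook with*
$$\log|\mathcal W_L|\le L\,\mathrm{Inv}(\delta)+O(\log L).$$
*If $\nu=0$ and $0<\varepsilon<1$, a modification with the same bound keeps $\sigma_1,\dots,\sigma_r$ within $\varepsilon$ of 1 at every layer $k\ge1$.*

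Dividing (3) by $L$ gives the matching lower bound. Together they prove our main result.

**Theorem 9 (Exact rate)** *Let $2\le r\le r_{\max}$ and $\nu_1\ge\cdots\ge\nu_r$, and put*
$$R(\nu)=\sum_{i<j\le r}\Big(\log\left|\frac{\lambda_i}{\lambda_j}\right|-(\nu_i-\nu_j)\Big)_+ .$$
*Some codebook of rate $R(\nu)$ provides, for almost every $X$, weights with $\frac1L\log\sigma_i(X^{(L)})\to\nu_i$ for all $i\le r$. Every codebook of smaller rate does so only for a null set of inputs.*

Each pair of singular values is charged for the amount by which its gap is narrowed, and widening a gap earns nothing back. The width $d$ does not enter.

To state the consequences for the usual metrics, define
$$\eta_r(R)=\min\Big\{\sum_{k<r}(g_k-c_k)\ :\ 0\le c_k\le g_k,\ \ \sum_{k<r}k(r-k)c_k\le R\Big\}.$$
This is continuous in $R$ and vanishes exactly when $R\ge H_r$.

**Corollary 10** *Fix a codebook of rate at most $R<\infty$. For almost every $X$, every weight sequence drawn from it that keeps $X^{(L)}\ne0$ satisfies:*

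1. *$\sigma_r(X^{(L)})/\sigma_1(X^{(L)})\le2^{-L\eta_r(R)+o(L)}$ for $2\le r\le r_{\max}$.*
2. *$\limsup_L\mathrm{Erank}(X^{(L)})\le r^*(R):=\max\{r\le r_{\max}:H_r\le R\}$.*
3. *If $R<H_2$, then $E(X^{(L)}/\|X^{(L)}\|_F)\le2^{-2L(H_2-R)+o(L)}$ and $\mathrm{MAD}(X^{(L)})\to0$.*

*Each bound is attained for almost every $X$ by some codebook of rate at most $R$, the second up to any $\varepsilon>0$. If $R\ge H_2$, some such codebook keeps the energy, the normalized energy and MAD bounded away from zero for almost every $X$.*

**Remark.** The conclusion of Theorem 4 of Zhuo et al. (2024) therefore costs exactly $\log(1/|\lambda_2|)$ bits per layer. Any countable family of weight sequences is drawn from a codebook of rate zero: let $\mathcal W_L$ hold the prefixes of its first $L$ members. So for almost every input, no computable weight sequence escapes oversmoothing.

### 5.4. Implementation and Complexity Analysis

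Beyond propagation, a RoundRep layer takes $O(Nr^2+r^3)$ arithmetic operations, the same order as WeightRep. The rate counts weight sequences, and we do not provide an efficient encoder. Our proof gives the coefficient $Nr+1$ for the $\log L$ term. The product $M_L$ alone needs only $LR(\nu)+O(1)$ bits on any compact set of generic inputs.

## 6. Examples

The table evaluates the rates on three families. All graphs have self-loops.

| Graph | Leading eigenvalue moduli | Bits per layer |
|---|---|---|
| Path on 3 nodes | $1,\frac12,\frac16$ | $H_2=1$, $H_3=\log36$ |
| $K_{m,m}$, $m\ge2$ | $1,\frac{m-1}{m+1},\frac1{m+1}$ | $H_2=\log\frac{m+1}{m-1}$, $H_3=2\log(m+1)$ |
| Cycle on $N$ nodes | $\frac13\left(1+2\cos\frac{2\pi\lfloor i/2\rfloor}N\right)$ | $H_r=\Theta(r^4/N^2)$ for $2\le r\le N/4$ |

On large complete bipartite graphs, escaping oversmoothing is almost free, while keeping a third dimension is arbitrarily expensive. On a cycle, one bit per layer sustains effective rank $\Theta(\sqrt N)$ given enough width, and no more.

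## 7. Conclusions

We determined how far the proper weights of Zhuo et al. (2024) can be freed from their dependence on the input. In a linear GNN, the minimal rate is an explicit function of the graph spectrum and the target spectrum, and a rounded form of whitening attains it. The earlier negative and positive results are the two ends of this trade-off.

We make no claim about nonlinear activations, feature-dependent attention or classification accuracy. Statements about almost every input also do not decide the behavior of one particular dataset with discrete features.

## Appendix A. Proofs

### A.1. Tools

We use four standard facts.

**(F1)** The product $\sigma_1\cdots\sigma_k$ is the norm of the $k$-th exterior power. It is therefore at least the volume spanned by any $k$ rows, and at least the modulus of any $k\times k$ minor.

**(F2) Gelfand–Naimark** (Bhatia, 1997, Theorem III.4.5). For invertible $d\times d$ matrices $B,M$ and any set $\mathcal J$ of $k$ indices,
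$$\prod_{i\in\mathcal J}\frac{\sigma_i(BM)}{\sigma_i(B)}\le\prod_{i\le k}\sigma_i(M).$$

**(F3) Donsker–Varadhan.** If $\mathbb E\,2^{f(X,M')}\le C$ for every fixed $M'$, then $\mathbb Ef(X,M)\le\mathrm{MI}(X;M)+\log C$ for every random $M$ for which the left side is defined.

**(F4) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $s\ge m$ real polynomials of degree at most $\ell$ in $m$ variables realize at most $(8e\ell s/m)^m$ patterns in $\{-,0,+\}^s$.

Let $Y$ have rows $u_1^\top X,\dots,u_N^\top X$, and let $Y_{[r]}$ consist of its first $r$ rows. The matrix $P^LX$ has the singular values of $\operatorname{diag}(\lambda_i)^LY$. Hence
$$|\lambda_i|^L\sigma_r(Y_{[r]})\le\sigma_i(P^LX)\le|\lambda_i|^L\|Y\|_2\qquad(i\le r\le r_{\max}). \tag{4}$$

The next lemma is classical. Part (a) is the Jacobian identity on the flag manifold, and part (b) follows from the Gindikin–Karpelevich formula (see Helgason, 1984). We give elementary proofs.

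**Lemma 11** *Let $K$ be Haar distributed on $O(d)$. For invertible $M$, let $v_k(KM)$ be the volume spanned by the first $k$ rows of $KM$, and put*
$$J(K,M)=|\det M|^{d-1}\prod_{k<d}v_k(KM)^{-2}.$$
*Let $q_k(K)$ be the modulus of the leading $k\times k$ minor of $K$. Then*

*(a) $\mathbb EJ(K,M)=1$;*

*(b) $\mathbb E\prod_{k<d}q_k(K)^{-t}\le(1-t)^{-n}$ for $0<t<1$.*

**Proof** We use induction on $d$, the case $d=1$ being trivial. The first row $\theta$ of $K$ is uniform on the sphere. Given $\theta$, the other rows form a Haar distributed orthonormal basis of $\theta^\perp$.

(a) Let $M':\theta^\perp\to(\theta M)^\perp$ be $M$ followed by orthogonal projection, with associated quantities $v'_k$ and $J'$, where $v'_0=1$. Then $|\det M|=v_1|\det M'|$ and $v_k=v_1v'_{k-1}$, so
$$J=|\det M|\,\|\theta M\|^{-d}J'.$$
By induction, $\mathbb E[J'\mid\theta]=1$. In polar coordinates, $\mathbb E\|\theta M\|^{-d}$ is the volume of $\{x:\|xM\|\le1\}$ divided by that of the unit ball. This equals $1/|\det M|$.

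(b) Let $\rho_k=\|(\theta_1,\dots,\theta_k)\|$, which is positive almost surely. Identify $\mathbb R^k$ with the first $k$ coordinates. Choose an orthonormal basis $f_1,\dots,f_{d-1}$ of $\theta^\perp$ such that $f_1,\dots,f_{k-1}$ span $\theta^\perp\cap\mathbb R^k$ for each $k$. In this basis, the remaining rows of $K$ form a Haar matrix $K'\in O(d-1)$ independent of $\theta$.

Computing the leading minor in the orthonormal basis $(\theta_1,\dots,\theta_k)/\rho_k,f_1,\dots,f_{k-1}$ of $\mathbb R^k$ gives $q_k(K)=\rho_kq_{k-1}(K')$, where $q_0=1$.

The ratios $\beta_h=\rho_h^2/\rho_{h+1}^2$ are independent with laws $\mathrm{Beta}(h/2,1/2)$, and $\prod_{k<d}\rho_k=\prod_{h<d}\beta_h^{h/2}$. Therefore
$$\mathbb E\prod_{k<d}\rho_k^{-t}=\prod_{h<d}\frac{\mathrm B((1-t)h/2,\,1/2)}{\mathrm B(h/2,\,1/2)}\le(1-t)^{-(d-1)}.$$
The inequality holds because $x\mathrm B(x,1/2)=\sqrt\pi\,\Gamma(x+1)/\Gamma(x+1/2)$ is increasing. The induction hypothesis for $K'$ finishes the proof. ∎

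### A.2. Proofs for Section 4

An isotropic $X$ has the law of $XK$, where $K$ is Haar and independent of $X$. To bound a moment for fixed $M$, we may therefore fix $B=P^LX$ and average over the matrices $BKM$. By the singular value decomposition and the invariance of $K$, we may also take $B=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\ge\cdots\ge a_d\ge0$.

**Proof of Theorem 3** The hypothesis gives $a_d>0$ almost surely. Comparing the exponents of each $\sigma_i$ shows that
$$2^{\Phi}=\frac{\prod_{k<d}(\sigma_1\cdots\sigma_k)^2}{(\sigma_1\cdots\sigma_d)^{d-1}}. \tag{5}$$
Let $M$ be fixed and invertible. By (F1),
$$\prod_{i\le k}\sigma_i(BKM)\ge a_1\cdots a_k\,v_k(KM),$$
with equality for $k=d$. By (5), $2^{\Phi(B)-\Phi(BKM)}\le J(K,M)$. Lemma 11(a) now gives
$$\mathbb E\,2^{\Phi(P^LX)-\Phi(P^LXM)}\le1.$$
For singular $M$ the left side is zero. Apply (F3). ∎

**Proof of Corollary 4** By (4),
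$$|\Phi(P^LX)-LH_d|\le n\log\frac{\|Y\|_2}{\sigma_d(Y_{[d]})}.$$
The matrix $Y$ is standard Gaussian, so the mean $c$ of the right side depends only on $N$ and $d$. It is finite because $\log\|Y\|_2$ and $\log|\det Y_{[d]}|$ are integrable. Apply Theorem 3. ∎

**Proof of Proposition 5** Gram–Schmidt on the first $d$ rows gives $Y=GK$, where $K$ is orthogonal, $G_{ij}=0$ for $i<j$, and $G_{ii}>0$. Let $\bar M=\operatorname{diag}(s,1,\dots,1)$ with $s\ge1$. Draw $K'$ independently of $X$, with density $J(\cdot,\bar M)$ relative to Haar measure. Set
$$M=K^\top K'\bar M,\qquad b(s)=\mathbb E\log J(K',\bar M).$$
Given $X$, the law of $K^\top K'$ has relative entropy $b(s)$ with respect to Haar measure. Hence $\mathrm{MI}(X;M)\le b(s)$.

For $k<d$, the gap $|\lambda_k|>|\lambda_{k+1}|$ makes the row indexed by $\{1,\dots,k\}$ dominate the $k$-th exterior power of $\operatorname{diag}(\lambda_i)^LGK'\bar M$. The same holds for $\operatorname{diag}(\lambda_i)^LGK$. Taking the ratio of their norms gives
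$$\prod_{i\le k}\frac{\sigma_i(P^LXM)}{\sigma_i(P^LX)}\to v_k(K'\bar M).$$
For $k=d$ the ratio equals $|\det\bar M|$. By (5), $\Phi(P^LX)-\Phi(P^LXM)\to\log J(K',\bar M)$. This difference has modulus at most $n\log s$, so its mean tends to $b(s)$.

The function $b$ is continuous and $b(1)=0$. Since $v_k\ge s\,q_k$, the densities $J(\cdot,\bar M)$ tend to zero almost everywhere as $s\to\infty$. They have mean one, so they are not uniformly integrable. Thus $b(s)=\int J\log J$ is unbounded and takes every nonnegative value. ∎

**Proof of Theorem 6** By invariance we may also take $M=\operatorname{diag}(m_1,\dots,m_d)$ with $m_1\ge\cdots\ge m_d\ge0$. Suppose first that $a_d,m_d>0$. Put $\delta_i=\log(\sigma_i(BKM)/a_i)$, and let $\delta^\downarrow$ be its decreasing rearrangement. Then
$$\mathrm{Inv}(\delta)=\sum_{i<j}\big(\max(\delta_i,\delta_j)-\delta_i\big)=\sum_{k<d}\Big(\sum_{i\le k}\delta_i^\downarrow-\sum_{i\le k}\delta_i\Big).$$
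By (F2), and by (F1) applied to the leading minor,
$$\sum_{i\le k}\delta^\downarrow_i\le\sum_{i\le k}\log m_i,\qquad \sum_{i\le k}\delta_i\ge\sum_{i\le k}\log m_i+\log q_k(K).$$
The singular values of $M$ cancel. Since $\mathrm{Cost}_r\le\mathrm{Cost}_d$ here, we obtain
$$\mathrm{Cost}_r(BK,M)\le-\sum_{k<d}\log q_k(K). \tag{6}$$
For singular $B$ or $M$, inequality (6) follows by continuity if $\sigma_r(BKM)>0$, and is trivial otherwise. Lemma 11(b) gives (2).

For random $M$, (F3) yields $tc\le\mathrm{MI}(X;M)-n\log(1-t)$. If $c>0$, take $t=c/(c+n)$ and use $tc\ge c-n$. The case $c=0$ is trivial. ∎

**Proof of Theorem 7** Take $X$ standard Gaussian, which has the same null sets as Lebesgue measure. For $L\ge2$, let $t=1-1/L$ and
$$s_L=\frac{\log|\mathcal W_L|+(n+2)\log L}{t}.$$
Since the rate is finite, $s_L=\log|\mathcal W_L|+O(\log L)$. By (2) and Markov's inequality, the probability that some tuple in $\mathcal W_L$ has $\mathrm{Cost}_r(P^LX,M_L)>s_L$ is at most $|\mathcal W_L|L^n2^{-ts_L}=L^{-2}$. By Borel–Cantelli, this almost surely happens for only finitely many $L$.

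By (4), almost surely $\log\sigma_i(P^LX)=L\log|\lambda_i|+O(1)$ for $i\le r$. Since $\mathrm{Inv}$ is Lipschitz, (3) follows. ∎

### A.3. Proof of Theorem 8

We may assume $d=r$. Fix a compact set $\mathcal K$ of generic inputs. Constants may depend on $P$, $\nu$ and $\mathcal K$, but not on the layer, the depth or the particular $X\in\mathcal K$. Call a family of matrices *tame* if they and their inverses are bounded. A bounded triangular family whose diagonal is bounded away from zero is tame.

Put $\Lambda=\operatorname{diag}(|\lambda_1|,\dots,|\lambda_r|)$ and $\Delta=S\Lambda^{-1}=\operatorname{diag}(2^{\delta_i})$. Let $\mathcal N_+$ be the unit upper triangular matrices with off-diagonal support in $\mathcal I$. Let $\mathcal N_-$ be those supported on the remaining pairs $i<j$. Both sets of pairs are transitive, so $\mathcal N_\pm$ are groups. They are invariant under conjugation by diagonal matrices.

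**Step 1: singular values.** Genericity gives $Y=GU$, where $U$ is unit upper triangular, $G_{ij}=0$ for $i<j$, and $G_{ii}\ne0$. Both factors are continuous in $X$.

The entries of $\operatorname{diag}(\lambda_1,\dots,\lambda_N)^kG\Lambda^{-k}$ have modulus at most $|G_{ij}|$, and its diagonal entries are $\pm G_{ii}$. So its factor $C_k$ under $\operatorname{chol}$ is tame, and $\operatorname{chol}(P^kX)=C_k\Lambda^kU$. In particular, RoundRep is well defined. Since $M_k$ is upper triangular with positive diagonal,
$$T_k=S^{-k}\operatorname{chol}(X^{(k)})=(S^{-k}C_kS^k)\,\Delta^{-k}UM_k .$$
The matrix $S^{-k}C_kS^k$ is tame because $\nu$ is nonincreasing. Let $\Pi_k=Q_1\cdots Q_k$, which is the diagonal of $M_k$. The diagonal of $T_k$ lies in $[1,2)$, so
$$\Delta^{-k}\Pi_k\ \text{ is tame.} \tag{7}$$

Factor $U=U_-U_+$ with $U_\pm\in\mathcal N_\pm$. The entries of the factors are found by induction on $j-i$ and are polynomials in those of $U$, so they are bounded. Put $\gamma_k=\Pi_k^{-1}M_k\in\mathcal N_+$. Then $T_k=\Psi_kV_k$, where
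$$\Psi_k=(S^{-k}C_kS^k)(\Delta^{-k}U_-\Delta^k)(\Delta^{-k}\Pi_k),\qquad V_k=(\Pi_k^{-1}U_+\Pi_k)\,\gamma_k\in\mathcal N_+ .$$
The matrix $\Psi_k$ is tame, because $\delta_j<\delta_i$ on the off-diagonal support of $U_-$. For $(i,j)\in\mathcal I$,
$$(\Psi_k)_{ii}(V_k)_{ij}=(T_k)_{ij}-\sum_{i<l\le j}(\Psi_k)_{il}(V_k)_{lj},\qquad |(T_k)_{ij}|\le1 .$$
The other off-diagonal entries of $V_k$ vanish. Downward induction on $i$ shows that $V_k$ is bounded, hence tame. So $T_k$ is tame, and
$$\sigma_i(X^{(k)})=\sigma_i(S^kT_k)=\Theta(2^{k\nu_i}).$$

**Step 2: counting products.** From $M_k=Q_1Z_1\cdots Q_kZ_k$ we get the ordered product
$$\gamma_k=\prod_{l=1}^k(\Pi_k^{-1}\Pi_l)\,Z_l\,(\Pi_l^{-1}\Pi_k).$$
For $(i,j)\in\mathcal I$, the $(i,j)$ entry of the $l$-th factor is an integer times a power of two. By (7), that power is $\Theta(2^{(k-l)(\delta_j-\delta_i)})$, so it is at least $2^{-b}$ for a fixed integer $b\ge0$. Therefore every factor, and $\gamma_k$ itself, lies in the discrete group
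$$\mathcal G=\{V\in\mathcal N_+:V_{ij}\in2^{-b(j-i)}\mathbb Z\ \text{ for } i<j\}.$$

Next, $\gamma_L=(\Pi_L^{-1}U_+^{-1}\Pi_L)V_L$. Only indices $l$ with $\delta_i\le\delta_l\le\delta_j$ contribute to the $(i,j)$ entry of this product. So that entry is $O(2^{L(\delta_j-\delta_i)})$, and $\gamma_L$ takes $O(2^{L\,\mathrm{Inv}(\delta)})$ values as $X$ ranges over $\mathcal K$. By (7), $\Pi_L$ takes $O(1)$ values. Hence $M_L$ takes $O(2^{L\,\mathrm{Inv}(\delta)})$ values.

**Step 3: counting histories.** Fix one value of $M_L$. We claim that it leaves $O(1)$ candidates for each $M_k$ with $k\le L$.

Let $X,X'\in\mathcal K$ both produce $M_L$, and mark the quantities of $X'$ with primes. Put $\Omega=U_+(U'_+)^{-1}\in\mathcal N_+$. Then $\Pi_L^{-1}\Omega\Pi_L=V_L(V'_L)^{-1}$ is bounded. By (7), $\Omega_{ij}=O(2^{-L(\delta_j-\delta_i)})$ on $\mathcal I$, so $\Pi_k^{-1}\Omega\Pi_k$ is bounded for all $k\le L$. If moreover $\Pi_k=\Pi'_k$, then
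$$\gamma_k^{-1}\gamma'_k=V_k^{-1}(\Pi_k^{-1}\Omega\Pi_k)V'_k$$
is a bounded element of $\mathcal G$. There are $O(1)$ such elements and $O(1)$ values of $\Pi_k$. This proves the claim.

Now take candidates $M$ for $M_{k-1}$ and $M'$ for $M_k$. By uniqueness of the two rounding steps, RoundRep moves from $M$ to $M'$ exactly when:

- $M^{-1}M'$ has the form $QZ$ of Section 5.2; and
- $S^{-k}\operatorname{chol}(P^kXM')$ satisfies the inequalities in the scale and shear steps.

The first condition does not involve $X$. For a Cholesky factor $C$, both $C_{ii}^2$ and $C_{ij}/C_{ii}$ are ratios of minors of the Gram matrix, with positive denominators. So the second condition is decided by the signs of $O(1)$ polynomials in $X$ of degree at most $2r$.

Given $M_L$, the signs of $O(L)$ polynomials in $Nr$ variables thus determine the whole history. By (F4), there are $O(L^{Nr})$ histories. In total, $\mathcal K$ produces at most $C_{\mathcal K}L^{Nr}2^{L\,\mathrm{Inv}(\delta)}$ tuples of length $L$.

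**Step 4: one codebook.** Exhaust the generic inputs by compact sets $\mathcal K_1\subset\mathcal K_2\subset\cdots$. Choose $m(L)\to\infty$ so slowly that $C_{\mathcal K_{m(L)}}\le L$ for large $L$. Let $\mathcal W_L$ be the set of tuples produced by $\mathcal K_{m(L)}$. This codebook has the stated size, and the weights of every generic input are drawn from it.

**Step 5: near-exact whitening.** If $\nu=0$, all $T_k$ lie in a compact set of invertible matrices that depends only on $r$. So there is a finite list of invertible matrices such that, for every possible $T_k$, some $F$ in the list satisfies
$$\|(T_kF)^\top(T_kF)-I\|_F^2<\varepsilon^2.$$
Let $F_k$ be the first such matrix, and let $F_0=I$. The weights $F_{k-1}^{-1}W^{(k)}F_k$ produce the representations $X^{(k)}F_k$, whose singular values are within $\varepsilon$ of 1. The choice of the $F_k$ adds $O(L)$ sign tests of degree $4\le2r$ to Step 3. The form of the count is unchanged. ∎

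### A.4. Proof of Corollary 10

**Part 1.** We may assume $\sigma_r(X^{(L)})>0$. Put $\delta_i=\frac1L\log\sigma_i(X^{(L)})-\log|\lambda_i|$. Then $\delta_{k+1}-\delta_k\le g_k$, Theorem 7 gives $\mathrm{Inv}(\delta)\le R+o(1)$, and
$$\frac1L\log\frac{\sigma_1(X^{(L)})}{\sigma_r(X^{(L)})}=\sum_{k<r}g_k-(\delta_r-\delta_1). \tag{8}$$
If $\delta_r\le\delta_1$ we are done. Otherwise, use
$$\mathrm{Inv}(\delta)=\int\#\{i<j:\delta_i\le y<\delta_j\}\,dy .$$

For $y\in[\delta_1,\delta_r)$, let $p$ be the length of the maximal initial run of indices with $\delta_i\le y$. Let $q$ be the length of the maximal final run with $\delta_j>y$. These two runs contribute $pq$ pairs. Each index between them forms a counted pair with every member of one of the runs. So the integrand is at least
$$pq+(r-p-q)\min(p,q)=k(y)\,(r-k(y)),$$
where $k(y)=p$ if $p\le q$ and $k(y)=r-q$ otherwise. In both cases $\delta_{k(y)}\le y<\delta_{k(y)+1}$.

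Let $c_k$ be the measure of $\{y:k(y)=k\}$. Then
$$0\le c_k\le g_k,\qquad \sum_kc_k=\delta_r-\delta_1,\qquad \sum_kk(r-k)c_k\le R+o(1).$$
So (8) is at least $\eta_r(R)-o(1)$.

To attain the bound, take a minimizer $(c_k)$ and apply Theorem 8 with $\nu_k-\nu_{k+1}=g_k-c_k$. For this target, $R(\nu)=\sum_kk(r-k)c_k\le R$.

**Part 2.** If $r^*=r_{\max}$, use $\mathrm{Erank}\le\operatorname{rank}$. Otherwise Part 1 gives $\sigma_{r^*+1}/\sigma_1\to0$, which implies the bound. For $r^*\ge2$, the last statement of Theorem 8 attains it up to any $\varepsilon$. For $r^*=1$, identity weights suffice.

**Part 3.** For each nonzero product $M$ arising from $\mathcal W_L$, fix a top left singular unit vector $w$ of $M$. Then
$$\|u_1^\top P^LXM\|\ge\|M\|_2\,|u_1^\top Xw|,\qquad \|(I-u_1u_1^\top)P^LXM\|_F\le|\lambda_2|^L\|X\|_F\|M\|_2 .$$
For standard Gaussian $X$, the scalar $u_1^\top Xw$ is standard normal. By a union bound and Borel–Cantelli, almost surely all these scalars have modulus at least $1/(L^2|\mathcal W_L|)$ for large $L$. Therefore
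$$\frac{\|(I-u_1u_1^\top)X^{(L)}\|_F}{\|X^{(L)}\|_F}\le L^2|\mathcal W_L|\,|\lambda_2|^L\|X\|_F\le2^{-L(H_2-R)+o(L)} .$$
The normalized energy is at most twice the square of the left side. Since $u_1$ has positive entries, all rows become nonzero and their directions merge, so MAD also tends to zero.

Conversely, $E(B)\ge(1-|\lambda_2|)\,\sigma_2(B)^2$ for every $B$, and $\eta_2(R)=(H_2-R)_+$. So the construction in Part 1 with $r=2$ attains the energy exponent.

Finally, let $R\ge H_2$ and apply Theorem 8 with $r=2$ and $\nu=0$. Then $\sigma_1$ and $\sigma_2$ stay bounded above and away from zero, so both energies are bounded away from zero. The same holds for MAD: if it tended to zero along a subsequence, the rows would become parallel, forcing $\sigma_2/\sigma_1\to0$. ∎
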